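# Efficient Sequential Quantile Calibration with a Sharp Dependence on Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential calibration of quantiles, that is, online conformal prediction in which coverage must hold conditionally on the announced threshold. When the outcomes have densities bounded by $L$, discretization gives error $O(L^{1/3}T^{2/3})$, which is vacuous once $L\ge T$. We show that for $L\ge T^{16}$ the minimax error is, up to constant factors,
$$T^{\,1-\frac{1}{g+O(\log g)}},\qquad g=\log_2\frac{\log L}{\log T}.$$
In particular, as $L\to\infty$, average error $\varepsilon$ takes $(\log L)^{\log_2(1/\varepsilon)+O(1)}$ rounds. The same algorithm achieves error $O(L^{1/3}T^{0.665})$ for every $L$, which breaks the $T^{2/3}$ barrier for quantiles, expectiles and all other monotone properties. Its running time is polynomial in $T$ and $\log L$.

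The forecaster builds on the correction layer of Zhang (2026), which runs a sparse full-information forecaster on surrogate means. We extend this layer to nonlinear properties by letting it discard some of the steps it previews. We combine it with a base forecaster that steers its bias toward points lying between future inputs.

## 1 Introduction

A conformal predictor announces a threshold $p$ and claims that the next nonconformity score will fall below it with probability $q$. Checking this claim only on average is too weak. A predictor could output the full label set on a $q$-fraction of the rounds and the empty set otherwise. Calibration rules this out by requiring the coverage to be correct for each threshold that is announced (Gupta et al., 2022; Bastani et al., 2022; Ramalingam et al., 2025).

Formally, in round $t$ a forecaster announces $p_t\in[0,1]$ and a score $y_t\in[0,1]$ is drawn from an adversarial distribution with density at most $L$. The calibration error is
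$$\operatorname{CalErr}_T=\sum_{p}\Big|\sum_{t\le T:\,p_t=p}\big(\mathbf 1[y_t\le p]-q\big)\Big|.$$
A grid of $K$ forecasts incurs rounding error $O(LT/K)$ and statistical error $O(\sqrt{KT})$. The best choice of $K$ gives $O(L^{1/3}T^{2/3})$, so average error $\varepsilon$ takes about $L/\varepsilon^3$ rounds.

The factor $L$ is a serious cost. Arbitrary $b$-bit scores with random tie-breaking have $L=2^b$, so the guarantee only starts after $2^b$ rounds. The exponent $2/3$ is a second obstacle. Dagan et al. (2025) improved it for binary means, and Zhang (2026) made their improvement efficient. Both use the fact that the mean determines the expected error of every forecast, and a quantile does not do this. To our knowledge, the following question has remained open.

> ***How does the error of quantile calibration depend on smoothness, and can an efficient forecaster beat $T^{2/3}$?***

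We answer both parts. The upper bounds hold for every monotone property, as defined in Section 2. Throughout, $g=\log_2(\log L/\log T)$.

**Theorem 1.** *Algorithm 2, with suitable parameters, has the following guarantees against every $L$-smooth adaptive adversary.*

*(a) If $T\ge4$ and $L\ge T^{16}$, then $\mathbb E[\operatorname{CalErr}_T]\le 32\,T^{\,1-1/(g+6\log_2 g+303)}$.*

*(b) For every $L\ge1$, $\mathbb E[\operatorname{CalErr}_T]=O(L^{1/3}T^{0.665})$.*

*It uses $O(T^3\log^2(LT))$ arithmetic operations. For quantiles, it only observes whether $y_t\le p_t$.*

**Theorem 2.** *Fix $q\in(0,1)$ and let $\kappa=\min\{q,1-q\}$. Let $T\ge4$ and $L\ge T^{16}$. For every $q$-quantile forecaster there is a fixed sequence of distributions with densities at most $L$ on which*
$$\mathbb E[\operatorname{CalErr}_T]\ge \frac{\kappa^2}{8}\,T^{\,1-1/(g+\log_2 g-2)}.$$

Thus the average error decays polynomially whenever $L$ is polynomial in $T$. For $L=T^\lambda$, the optimal decay exponent is $(1+o(1))/\log_2\lambda$ as $\lambda\to\infty$. To restate the bounds in rounds, let $T^*(\varepsilon,L)$ be the least horizon at which some $q$-quantile forecaster guarantees expected error at most $\varepsilon T$.

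**Corollary 3.** *For all $L\ge1$ and all sufficiently small $\varepsilon$,*
$$\log T^*(\varepsilon,L)=\Theta\Big(\log\frac1\varepsilon\cdot\log\Big(2+\frac{\log L}{\log(1/\varepsilon)}\Big)\Big).$$
*For each such $\varepsilon$ and all sufficiently large $L$, we have $T^*(\varepsilon,L)=(\log L)^{\log_2(1/\varepsilon)+O(1)}$. The implied constants depend only on $q$.*

In particular, no forecaster is calibrated within $\operatorname{poly}(\log L,1/\varepsilon)$ rounds.

Our starting point is the method of Zhang (2026). It previews the response of a deterministic base forecaster to each candidate surrogate, and samples a surrogate that keeps a quadratic potential of residuals small. The cost depends on how many forecasts are used, and not on how many are available. This is what we need, because our grid has more than $L$ points.

Two further ideas are required. First, the layer commits a previewed step only when the residual and the surrogate bias have the same sign. This makes the unknown shape of the distribution irrelevant. Second, the base forecaster rounds its input toward a moving center. The resulting bias is removed if a later input reaches that center, and we show how to choose centers that are almost always reached.

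### 1.1 Related Works

**Quantiles and other properties.** Gupta et al. (2022) and Bastani et al. (2022) guarantee coverage conditionally on the bucket that contains the threshold. This is weaker than conditioning on its value when the scores concentrate inside one bucket. Noarov and Roth (2023) and Hu et al. (2025) treat elicitable properties under a Lipschitz assumption. The latter obtain error $\widetilde O(T^{2/3})$, even for multicalibration.

Ramalingam et al. (2025) relate conditional coverage to swap regret for the pinball loss. By convexity, this regret is at most $\operatorname{CalErr}_T$. Hu, Schneider and Wu (2026) bound it by $\widetilde O(\sqrt T)$ without smoothness. Theorem 2 shows that no such bound holds for coverage itself.

**Binary calibration and sign preservation.** The $T^{2/3}$ rate goes back to Foster and Vohra (1998). Qiao and Valiant (2021) introduced the sign-preservation game for lower bounds, and Dagan et al. (2025) used a variant for upper bounds. We borrow the division into removal and placement steps from the latter, and our hard sequence is essentially their oblivious pointer strategy.

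The binary exponent has since been lowered to $0.66295$ (Dai and Fishelson, 2026), $0.65914$ (Chen, 2026) and $500/779$ (arXiv:2612.26869). The value of the game is also studied in arXiv:2612.31356. Theorem 1(b) is new for nonlinear properties and does not improve these binary bounds. Our centering game is a close relative of sign preservation, and we prove the bound we need for it from scratch.

**Algorithmic tools.** Randomizing across a sign change is due to Foster (1999). Surrogate actions for the adversary appear in the response-based approachability of Bernstein and Shimkin (2015). Running multiplicative weights on a tree of time scales is the idea behind the swap-regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). They average over the levels of the tree. We multiply tail probabilities across levels, which gains a factor close to two per level.

## 2 Problem Setting

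A property is described by an identification function $V:[0,1]\times\mathcal Y\to[-1,1]$. The horizon $T$ and a number $L\ge1$ are known. In round $t$, the adversary chooses the distribution of $y_t$ as a function of the history. The forecaster draws $p_t$, independently of $y_t$ given the history, and observes $V(p_t,y_t)$. With $\mathcal P_T=\{p_1,\dots,p_T\}$, the error is
$$\operatorname{CalErr}_T=\sum_{p\in\mathcal P_T}\Big|\sum_{t:\,p_t=p}V(p,y_t)\Big|.$$

Let $v_t(p)$ be the expectation of $V(p,y_t)$ given the history. The property is *monotone* if $v_t$ is always nondecreasing and $v_t(0)\le0\le v_t(1)$. The adversary is *$L$-smooth* if $v_t$ is always $L$-Lipschitz.

Quantiles correspond to $V(p,y)=\mathbf 1[y\le p]-q$ with densities at most $L$. Means and expectiles of outcomes in $[0,1]$ correspond to $p-y$ and $|q-\mathbf 1[y\le p]|\,(p-y)$, and for these every adversary is $1$-smooth. Arbitrary scores $s_t\in\{1,\dots,L\}$ fit the model by setting $y_t=(s_t-\xi_t)/L$ with $\xi_t$ uniform on $[0,1]$.

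Our base forecaster relies on the following game.

**Definition 1 (Centering game).** In each move $j=1,\dots,N$, the player chooses a *center* $c_j\in\{0,\dots,n\}$ and then sees a *point* $z_j\in\{0,\dots,n\}$. Move $j$ is a *miss* if
$$c_j\notin\Big[\min_{i\ge j}z_i,\ \max_{i\ge j}z_i\Big].$$
The player wants few misses.

## 3 The Center-Calibration Algorithm

This section describes a deterministic forecaster that receives a surrogate value of the property before each forecast.

### 3.1 Implementation of Center-Calibration

Fix integers $K\ge1$, $k\ge2$, $r\ge3$ and $m\ge0$, and set
$$\delta=2^{-r},\qquad H=3kr/\delta^3,\qquad N=H^m,\qquad n=\lceil L\sqrt T\rceil.$$
We require $N\le T$. We first give a strategy for the centering game.

**Weights and centers.** Arrange the moves, in order, as the leaves of a complete $H$-ary tree of height $m$. Identify each node with its set of moves. When a child $C$ of a node $B$ begins, it receives a distribution $\nu_C$ on $\{0,\dots,n\}$, specified below. Let $\mu_C$ put mass $\delta$ on each of $-\infty$ and $+\infty$, and mass $1-2\delta$ on $\nu_C$. Define $\alpha\equiv\beta\equiv1$ at the root, and
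$$\alpha_C(c)=\alpha_B(c)\Pr_{Z\sim\mu_C}[Z<c],\qquad \beta_C(c)=\beta_B(c)\Pr_{Z\sim\mu_C}[Z>c].$$
At leaf $j$, the center $c_j$ is the largest $c\in\{0,\dots,n\}$ with $\alpha_j(c)\le2^{-m}$. It exists because $\alpha_j(0)=\delta^m$.

**Gains.** A move $j\in C$ is *high in $C$* if $c_j>z_i$ for all $i\in C$ with $i\ge j$. It is *low in $C$* if $c_j<z_i$ for all such $i$. When a child $C$ of $B$ ends, we can compute
$$\operatorname{gain}_C(z)=\sum_{j\text{ high in }C}\alpha_B(c_j)\,\mathbf 1[z<c_j]+\sum_{j\text{ low in }C}\beta_B(c_j)\,\mathbf 1[z>c_j].$$

**Scales and epochs.** The *size* of a set of moves is the least integer $s\ge0$ such that its points have diameter at most $2^{ks}$. Fix a node $B$ of height $h\ge1$.

- The *scale* of a child, other than the first, is the size of the union of its earlier siblings.
- A child is a *jump* if it is the first child, or if adding it increases the size of that union.
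- The children of scale $s$ that are not jumps are consecutive. They form *epoch $s$*.

**The distributions $\nu_C$.** Let $z_B$ be the first point revealed in $B$. Define
$$U_h=2^{-m}\big((1+4\delta)H\big)^h,\qquad G_s=2^sU_{h-1}/\delta,$$
$$\mathcal Z_s=\big\{z\in\{0,\dots,n\}:\ |z-z_B|\le2^{ks},\ \ z\equiv z_B \bmod 2^{k\max\{s-r,0\}}\big\}.$$
For the first child, $\nu_C$ is the point mass at $0$. For a child $C$ of scale $s$, it is the distribution on $\mathcal Z_s$ given by
$$\nu_C(z)\ \propto\prod_{C'\text{ in epoch }s,\ C'\text{ before }C}\Big(1+\frac{\delta\operatorname{gain}_{C'}(z)}{G_s}\Big).\tag{1}$$

**The forecaster.** Inputs come from $\mathcal X=\{0,1/n,\dots,1\}$. Let $\phi(p,x)$ be $L(p-x)$ clipped to $[-2,2]$. The state consists of numbers $\operatorname{bias}(p)$, initially zero, a placement counter, and one run of the centering strategy. Placements are grouped into consecutive *blocks* of $\lceil T/N\rceil$, and block $j$ uses the center $c=c_j/n$.

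---

**Algorithm 1.** One step of Center-Calibration on input $x\in\mathcal X$.

1. *Removal.* If some $p$ has $|\operatorname{bias}(p)|\ge2$ and $\operatorname{bias}(p)(p-x)<0$, select the smallest such $p$.
2. *Placement.* Otherwise, select
$$p=\begin{cases}\min\{c-1/n,\ \lceil Kx\rceil/K\}&x<c,\\ c&x=c,\\ \max\{c+1/n,\ \lfloor Kx\rfloor/K\}&x>c.\end{cases}$$
If this placement completes block $j$, reveal $z_j=nx$ to the centering strategy.
3. Add $\phi(p,x)$ to $\operatorname{bias}(p)$ and output $p$.

---

### 3.2 Theoretical Guarantees of Center-Calibration

**Lemma 1.** *On every sequence of points, the centering strategy has at most $2n^{1/k}(\tfrac12+2\delta)^mN$ misses.*

*Proof.* Define
$$\operatorname{cost}(B)=\sum_{j\text{ high in }B}\alpha_B(c_j)+\sum_{j\text{ low in }B}\beta_B(c_j).$$
We show by induction that every node $B$ of height $h$ and size $S$ satisfies
$$\operatorname{cost}(B)\le2^SU_h.\tag{2}$$
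At the root, the cost is the number of misses and $2^S\le2n^{1/k}$. So (2) implies the lemma.

*Leaves.* We have $\alpha_j(c_j)\le2^{-m}$ by construction. If $c_j=n$, then $\beta_j(c_j)=\delta^m\le2^{-m}$. Otherwise $\alpha_j(c_j+1)>2^{-m}$. The number $\alpha_j(c_j+1)\beta_j(c_j)$ is a product of $m$ factors of the form $\Pr[Z\le c_j]\Pr[Z>c_j]\le1/4$. Hence $\beta_j(c_j)\le2^{-m}$ in this case too. A move cannot be both high and low, so (2) holds.

*The share of a child.* Let $h\ge1$ and $U=U_{h-1}$. The *share* of a child $C$ is the contribution of its moves to $\operatorname{cost}(B)$. Put $M_C=\operatorname{gain}_C(-\infty)+\operatorname{gain}_C(+\infty)$. A move of $C$ that is high or low in $B$ is also high or low in $C$, respectively. So the share is at most $M_C$, and so is every value of $\operatorname{gain}_C$. Moreover,
$$\operatorname{cost}(C)=\mathbb E_{\mu_C}[\operatorname{gain}_C]=(1-2\delta)\,\mathbb E_{\nu_C}[\operatorname{gain}_C]+\delta M_C.$$
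If $C$ has size at most $s$, the induction hypothesis therefore gives
$$M_C\le G_s,\qquad \mathbb E_{\nu_C}[\operatorname{gain}_C]\le\frac{2^sU}{1-\delta}.\tag{3}$$

There is a second bound on the share. Suppose $z$ lies in the convex hull of the points of the later siblings of $C$. If $j\in C$ is high in $B$, then $z<c_j$, and if it is low in $B$, then $z>c_j$. Hence the share of $C$ is at most $\operatorname{gain}_C(z)$.

*One epoch.* All children in epoch $s$ have size at most $s$, and their points lie within $2^{ks}$ of $z_B$. Also $\ln|\mathcal Z_s|\le\ln(2^{kr+1}+1)\le kr$.

Let $A$ be an initial segment of the epoch and let $z\in\mathcal Z_s$. After $A$, the total weight in (1) is at most $|\mathcal Z_s|\exp\big(\frac{\delta}{G_s}\sum_{C\in A}\mathbb E_{\nu_C}[\operatorname{gain}_C]\big)$. It is at least the weight of $z$. Using (3) and $\ln(1+u)\ge u/(1+\delta)$ for $u\in[0,\delta]$, we get
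$$\sum_{C\in A}\operatorname{gain}_C(z)\le\frac{1+\delta}{1-\delta}\,|A|\,2^sU+\frac{(1+\delta)kr}{\delta}\,G_s.\tag{4}$$

Let $C^*$ be the last child of the epoch such that the hull of the points from $C^*$ to the end of the epoch contains some $z\in\mathcal Z_s$. The children before $C^*$ have share at most $\operatorname{gain}_C(z)$, so (4) bounds their total. The share of $C^*$ is at most $G_s$.

Now take a child of the epoch after $C^*$, or any child of the epoch if $C^*$ does not exist. The hull of its points avoids $\mathcal Z_s$. This forces $s>r$ and diameter less than $2^{k(s-r)}$. By (3), its share is at most $G_{s-r}=2^sU$.

Since $(1+\delta)/(1-\delta)\le1+3\delta$, the epoch contributes at most $(1+3\delta)2^sU$ per child, plus $\big(1+(1+\delta)kr/\delta\big)G_s$.

*Summing.* For each $s\le S$, at most one jump brings the size of the union to $s$, and its share is at most $G_s$. We also have $\sum_{s\le S}G_s\le2G_S$. Therefore
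$$\operatorname{cost}(B)\le2^SU\Big[(1+3\delta)H+\frac4\delta+\frac{2(1+\delta)kr}{\delta^2}\Big].$$
As $\delta\le1/8$, the last two terms in the bracket sum to at most $3kr/\delta^2=\delta H$. This proves (2). ∎

**Lemma 2.** *Let $w=\min\{2,L/K\}$. After any sequence of at most $T$ inputs,*
$$\sum_p\max\{|\operatorname{bias}(p)|-2,\,0\}\le4w\,n^{1/k}(\tfrac12+2\delta)^m\,T.$$

*Proof.* If the last nonempty block is incomplete, use its last input to define its point. Then extend the centering game to $N$ moves by repeating the final point.

Suppose $\operatorname{bias}(p)>2$ at the end. The negative case is symmetric. Consider the steps after the last moment at which $\operatorname{bias}(p)\le2$. A removal never increases $|\operatorname{bias}(p)|$ or reverses its sign. So every step in this period that raises $\operatorname{bias}(p)$ is a placement with $x<p<c$. It adds at most $w$, because $p-x\le1/K$.

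While $\operatorname{bias}(p)>2$, every input above $p$ triggers a removal. Hence this placement and all later placements have inputs at most $p<c$, and its block is a miss.

It follows that $|\operatorname{bias}(p)|-2$ is at most $w$ times the number of placements at $p$ in missed blocks. Each block has at most $2T/N$ placements. Summing over $p$ and applying Lemma 1 completes the proof. ∎

## 4 Algorithm

The true value of the property is unknown, so the correction layer must supply the input to Center-Calibration. The layer keeps a residual $R(p)$ for each forecast $p$, initially zero.

In round $t$, let $D_t(x)$ be the output that Algorithm 1 would give on input $x$ from its current state. Computing this preview leaves the state unchanged. As in Zhang (2026), define
$$\widehat R_t(x)=R(D_t(x)).$$
The grid $\mathcal X$ may be exponentially large in $T$. We therefore choose the surrogate by bisection, which needs only $O(\log n)$ previews.

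---

**Algorithm 2.** Center-Calibration with selective commits.

For $t=1,\dots,T$:

1. Choose a surrogate $x_t$.
   - If $\widehat R_t(0)\ge0$, set $x_t=0$.
   - Otherwise, if $\widehat R_t(1)\le0$, set $x_t=1$.
   - Otherwise, find by bisection adjacent grid points $x<x'$ with $\widehat R_t(x)<0\le\widehat R_t(x')$. Draw $x_t\in\{x,x'\}$ with the probabilities that make $\mathbb E[\widehat R_t(x_t)]=0$.
2. Announce $p_t=D_t(x_t)$.
3. If $R(p_t)(p_t-x_t)>0$, *commit*: run Algorithm 1 on $x_t$ and set $\tilde v_t=\phi(p_t,x_t)$. Otherwise, leave its state unchanged and set $\tilde v_t=0$.
4. Observe $V(p_t,y_t)$ and add $V(p_t,y_t)-\tilde v_t$ to $R(p_t)$.

---

The bisection keeps a negative value at its left endpoint and a nonnegative value at its right endpoint. It does not need $\widehat R_t$ to be monotone.

Step 3 handles the nonlinearity. We only know that $v_t(p_t)-v_t(x_t)$ lies between $0$ and $\phi(p_t,x_t)$. The algorithm charges the base forecaster with whichever endpoint pushes the residual toward zero.

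## 5 Analysis

We prove the error bounds of Theorem 1 in Section 5.1 and its running time in Section 5.2. Section 5.3 contains the deferred potential argument. Sections 5.4 and 5.5 prove Theorem 2 and Corollary 3.

### 5.1 Proof of Calibration Error

At the end of the game, $\sum_{t:p_t=p}V(p,y_t)=\operatorname{bias}(p)+R(p)$ for every $p$. Hence
$$\operatorname{CalErr}_T\le\sum_{p\in\mathcal P_T}|\operatorname{bias}(p)|+\sum_{p\in\mathcal P_T}|R(p)|.$$

**Sparsity.** Every forecast, committed or not, is a multiple of $1/K$ or one of $(c_j-1)/n$, $c_j/n$, $(c_j+1)/n$ for some $j\le N$. Thus $|\mathcal P_T|\le\min\{K+4N,\,T\}$.

**Bound of the bias term.** The committed surrogates form an input sequence for Algorithm 1 of length at most $T$. Lemma 2 holds for every such sequence, so
$$\sum_p|\operatorname{bias}(p)|\le2\sqrt{(K+4N)T}+4w\,n^{1/k}(\tfrac12+2\delta)^m\,T.$$

**Bound of the residual term.** Let $\Phi_t=\sum_pR(p)^2$ after round $t$.

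**Lemma 3.** $\mathbb E[\Phi_T]\le25T$.

By sparsity and the Cauchy–Schwarz inequality, $\mathbb E\sum_p|R(p)|\le5\sqrt{(K+4N)T}$. Adding the two terms gives
$$\mathbb E[\operatorname{CalErr}_T]\le7\sqrt{(K+4N)T}+4\min\{2,L/K\}\;n^{1/k}(\tfrac12+2\delta)^m\,T.\tag{5}$$

**Parameters for part (a).** Let $\lambda=\log L/\log T=2^g$, and note that $g\ge4$. Choose
$$K=1,\qquad k=\lceil64\lambda g^2\rceil,\qquad r=\lceil\log_2g\rceil+3,\qquad m=\Big\lfloor\Big(1-\frac2g\Big)\frac{\log T}{\log H}\Big\rfloor.$$
Write $\gamma=\log_2H$. Since $\log_2(3r)\le r$, we have
$$\gamma\le\log_2k+4r\le g+6\log_2g+23\le10g.$$

As $N\le T^{1-2/g}$, the first term of (5) is at most $16T^{1-1/g}$.

For the second term, $n\le L^2$ gives $n^{1/k}\le T^{1/(32g^2)}\le T^{1/(2g\gamma)}$. Also $-\log_2(\frac12+2\delta)\ge1-6\delta\ge1-1/g$, so
$$(\tfrac12+2\delta)^m\le2\,T^{-(1-3/g)/\gamma}.$$
The second term is therefore at most $16\,T^{1-(1-3.5/g)/\gamma}$. Finally,
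$$\frac{\gamma}{1-3.5/g}=\gamma+\frac{3.5\gamma}{g-3.5}\le\gamma+280\le g+6\log_2g+303.$$
This proves part (a).

**Parameters for part (b).** If $L\ge T^2$, the trivial bound $T$ suffices. Otherwise take $k=2^{11}$ and $r=4$. Then $H=3\cdot2^{25}$ and $\frac12+2\delta=\frac58\le H^{-1/40}$. Let $m$ be the largest integer with $H^m\le T^{0.33}$, and let $K=\lceil L^{2/3}T^{0.33}\rceil$.

The first term of (5) is $O(L^{1/3}T^{0.665})$. Since $n\le2T^{5/2}$, we have $n^{1/k}\le2T^{0.00125}$. Also $(5/8)^m\le\frac85T^{-0.00825}$. So the second term is $O(L^{1/3}T^{0.663})$, which proves part (b).

### 5.2 Computational cost

We count arithmetic operations, comparisons, floors and Bernoulli draws.

**Lemma 4.** *With the parameters above, Algorithm 2 uses $O(T^3\log^2(LT))$ operations.*

*Proof.* At most $T$ biases and residuals are nonzero, so one preview costs $O(T)$ once the current center is known. Each round makes $O(\log n)$ previews. The correction layer thus costs $O(T^2\log n)$ in total.

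For the centering strategy, the past centers divide $\{0,\dots,n\}$ into $O(N)$ intervals on which every gain is constant. At each move $j$, we store $\alpha_B(c_j)$ and $\beta_B(c_j)$ for all ancestors $B$. The weights (1) on all intervals can then be recomputed in $O(N^2)$ operations per level. The number of elements of $\mathcal Z_s$ in an interval is found by integer division.

One evaluation of $\alpha_j$ now costs $O(mN)$. Since $\alpha_j$ is nondecreasing, bisection finds $c_j$. All centers together cost $O(mN^3+mN^2\log n)$, where $N\le T$ and $m\le\log_2T$. ∎

### 5.3 Proof of Lemma 3

Condition on the history before round $t$, and let $R$ denote the residuals at that time. We first show that, for either value of the surrogate,
$$R(p_t)\big(v_t(p_t)-\tilde v_t\big)\le\widehat R_t(x_t)\,v_t(x_t).\tag{6}$$
Recall that $\widehat R_t(x_t)=R(p_t)$. If the step is not committed, then $\tilde v_t=0$ and $R(p_t)(p_t-x_t)\le0$. In that case (6) follows because $v_t$ is nondecreasing. If the step is committed, then $R(p_t)$ and $p_t-x_t$ have the same sign, so
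$$R(p_t)\big(v_t(p_t)-v_t(x_t)\big)\le|R(p_t)|\min\{2,L|p_t-x_t|\}=R(p_t)\,\tilde v_t.$$
This is again (6).

Next we bound the expectation of the right side of (6). In the first two cases of Step 1 it is nonpositive, because $v_t(0)\le0\le v_t(1)$. In the third case $\mathbb E[\widehat R_t(x_t)]=0$, so
$$\mathbb E\big[\widehat R_t(x_t)v_t(x_t)\big]=\mathbb E\big[\widehat R_t(x_t)\big(v_t(x_t)-v_t(x)\big)\big]\le\frac Ln\sqrt{\Phi_{t-1}}\le\sqrt{\Phi_{t-1}/T}.$$

Only $R(p_t)$ changes in round $t$, and it changes by at most $3$. Since $y_t$ and $x_t$ are conditionally independent, Jensen's inequality gives
$$\mathbb E[\Phi_t]\le\mathbb E[\Phi_{t-1}]+2\sqrt{\mathbb E[\Phi_{t-1}]/T}+9.$$
If $\mathbb E[\Phi_{t-1}]\le25T$, the increase is at most $19$. By induction, $\mathbb E[\Phi_t]\le19t\le25T$ for all $t\le T$. ∎

### 5.4 Proof of the Lower Bound

**Lemma 5.** *Let $d,\ell\ge0$ be integers with $3^d\le L$ and $T\le\sum_{i\le\ell}\binom di$. For every $q$-quantile forecaster, some fixed sequence of distributions with densities at most $L$ gives $\mathbb E[\operatorname{CalErr}_T]\ge\kappa^22^{-\ell}T/4$.*

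*Proof.* We define a random sequence of intervals $\operatorname{Seq}(I,d,\ell)$. If $d=0$ or $\ell=0$, it has the single term $I$. Otherwise, split $I$ into thirds $I_-,I_0,I_+$ and draw a fair sign $\sigma$. Output $\operatorname{Seq}(I_0,d-1,\ell-1)$ followed by $\operatorname{Seq}(I_\sigma,d-1,\ell)$, using independent randomness.

By Pascal's rule, the sequence has $\sum_{i\le\ell}\binom di$ terms. Let $I_1,\dots,I_T$ be the first terms of $\operatorname{Seq}([0,1],d,\ell)$, and let $y_t$ be uniform on $I_t$. Its density is at most $3^d\le L$.

*The future can go either way.* Given $I_1,\dots,I_t$, all later intervals lie to the left of $I_t$ with probability at least $2^{-\ell}$. The same holds for the right. This follows by induction on $d$, the single-term case being vacuous. A term in the first part has probability at least $2^{-(\ell-1)}\cdot\frac12$, where the last factor accounts for $\sigma$. A term in the second part has probability at least $2^{-\ell}$. Conditioning also on $y_1,\dots,y_t$ and on the forecaster's randomness does not change these probabilities.

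*Many rounds are exposed.* Let $E(p)$ be the running sum of $V(p,y_t)$ over rounds with forecast $p$. Every increment has magnitude in $[\kappa,1]$. Call a round *exposed* if, after it, $E(p_t)$ has the sign of the increment and magnitude at least $\kappa/2$.

Every round that starts with $|E(p_t)|\le\kappa/2$ is exposed. A round that is not exposed decreases $|E(p_t)|$, and does at least one of the following:

1. It decreases $|E(p_t)|$ by at least $\kappa$.
2. It ends with $|E(p_t)|<\kappa/2$.

Let $X$ be the number of exposed rounds. Only these can increase $|E(p_t)|$, and each does so by at most $1$. So there are at most $X/\kappa$ rounds of the first kind. For each forecast value, its first round is exposed, and so is its next round after any round of the second kind. So there are at most $X$ rounds of the second kind. Hence $T\le(2+1/\kappa)X$, which gives $X\ge\kappa T/2$.

*Exposed rounds leave error.* Call an exposed round $t$ *locked* if either $y_t\le p_t$ and all later intervals lie to the left of $I_t$, or $y_t>p_t$ and all later intervals lie to its right. Given the history through round $t$, an exposed round is locked with probability at least $2^{-\ell}$.

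After the first locked round with forecast $p$, every increment of $E(p)$ has the sign of $E(p)$. So the final value of $|E(p)|$ is at least $\kappa/2$ times the number of locked rounds with forecast $p$. Therefore
$$\mathbb E[\operatorname{CalErr}_T]\ge\frac\kappa2\,2^{-\ell}\,\mathbb E[X]\ge\frac{\kappa^2}{4}\,2^{-\ell}\,T.$$
By averaging, some fixed sequence of intervals achieves this bound. ∎

*Proof of Theorem 2.* Let $\tau=\log_2T\ge2$, $\lambda=2^g$ and $g'=g+\log_2g-2\ge g$. Then $2^{g'}=\lambda g/4$. Take $d=\lfloor\log_3L\rfloor\ge\lambda\tau/2$ and $\ell=\lceil\tau/g'\rceil$.

If $\tau\ge g'$, then $\ell\le2\tau/g'$. So $d/\ell\ge\lambda g'/4\ge2^{g'}$, and $\binom d\ell\ge(d/\ell)^\ell\ge T$.

If $\tau<g'$, then $\ell=1$. The function $2^u/u$ increases for $u\ge2$, so $T\le\tau2^{g'}/g'\le\lambda\tau/4\le d$.

In both cases Lemma 5 applies, and $2^{-\ell}\ge T^{-1/g'}/2$. ∎

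### 5.5 Proof of Corollary 3

Write $u=\log_2(1/\varepsilon)$ and $\Lambda=\log_2(2+(\log_2L)/u)$.

**Upper bounds.** Take $\log_2T=\lceil Cu\Lambda\rceil$ for a large constant $C$. Apply Theorem 1(a) with smoothness parameter $\max\{L,T^{16}\}$. Then $4\le g\le4\Lambda$, so the average error is at most $32\cdot2^{-\Omega(Cu)}\le\varepsilon$.

For fixed $\varepsilon$ and $L\to\infty$, take instead $T=\lceil(\log_2L)^{u+6}\rceil$. Then $g=(1-o(1))\log_2\log_2L$. The average error is at most $32\cdot2^{-(1-o(1))(u+6)}$, which is eventually below $\varepsilon$.

**Lower bounds.** Let $d=\lfloor\log_3L\rfloor$, and let $\ell=u-O(1)$ be the largest integer with $\kappa^22^{-\ell}/4>\varepsilon$. If $d\ge2\ell$, Lemma 5 gives $T^*\ge(d/\ell)^\ell$. This proves both lower bounds in that case, which includes all sufficiently large $L$.

If $d<2\ell$, then $\Lambda=O(1)$, and it suffices to show $T^*\ge\kappa/(2\varepsilon)$. Let the outcomes be independent and uniform on $[0,1]$. Multiplying the sum for each forecast $p$ by the sign of $p-q$ shows that
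$$\mathbb E[\operatorname{CalErr}_T]\ge\sum_t\mathbb E|p_t-q|\ge\mathbb E|p_T-q|.$$
The last increment takes two values at distance $1$, with probabilities $p_T$ and $1-p_T$. Hence also
$$\mathbb E[\operatorname{CalErr}_T]\ge\mathbb E\min\{p_T,1-p_T\}\ge\kappa-\mathbb E|p_T-q|.$$
Adding the two inequalities gives $\mathbb E[\operatorname{CalErr}_T]\ge\kappa/2$, as required. ∎

## 6 Discussion

We have determined how quantile calibration degrades as smoothness is lost. For very large $L$, each additional bit of accuracy costs a factor of about $\log L$ in the number of rounds. An efficient forecaster attains this using only the coverage bit as feedback, and the same algorithm beats $T^{2/3}$ for every monotone property.

Two gaps remain. The coefficient of $\log_2g$ in Theorems 1(a) and 2 is only known to lie between $1$ and $6$. For fixed $L$ we do not identify the optimal exponent, and we have not tried to optimize $0.665$. Any better deterministic strategy for the centering game can replace Lemma 1 in (5). It would be interesting to know whether quantiles and binary means have the same optimal exponent when $L$ is fixed.

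## References

- O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam and A. Roth (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.
- A. Bernstein and N. Shimkin (2015). Response-based approachability with applications to generalized no-regret problems. *JMLR*.
- E. Chen (2026). Narrowing the sequential calibration gap from both sides. arXiv:2612.20611.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich (2024). From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*. arXiv:2406.13668.
- E. Dai and M. Fishelson (2026). Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623.
- D. Foster (1999). A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*.
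- D. Foster and R. Vohra (1998). Asymptotic calibration. *Biometrika*.
- V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth (2022). Online multivalid learning: Means, moments, and prediction intervals. *ITCS*.
- L. Hu, H. Luo, S. Senapati and V. Sharan (2025). Efficient swap multicalibration of elicitable properties. Preprint.
- L. Hu, J. Schneider and Y. Wu (2026). Near-optimal swap regret minimization for convex losses. arXiv:2602.08862.
- G. Noarov and A. Roth (2023). The statistical scope of multicalibration. *ICML*.
- B. Peng and A. Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- M. Qiao and G. Valiant (2021). Stronger calibration lower bounds via sidestepping. *STOC*.
- R. Ramalingam, S. Kiyani and A. Roth (2025). The relationship between no-regret learning and online conformal prediction. *ICML*.
- Z. Zhang (2026). Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928.
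- *The exponent of sequential calibration against adaptive and oblivious adversaries* (2026). arXiv:2612.26869.
- *Optimal sequential calibration* (2026). arXiv:2612.31356.
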